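# Matrices with bounded sub-determinants are totally unimodular up to sublinear rank

Claude

*Autonomous unpublished manuscript*

## Abstract

If the incidence matrix of a graph has bounded sub-determinants, then the graph has few vertex-disjoint odd cycles, and removing a sublinear number of vertices makes it bipartite. We prove the corresponding statement for all integer matrices. For every fixed $\Delta$, a matrix with $n$ columns whose sub-determinants are at most $\Delta$ in absolute value is the sum of a totally unimodular matrix and a matrix of rank $O(n^{1-1/\Delta^6})$. Nothing is assumed about sparsity, connectivity or the number of rows. The exponent cannot be lowered below $1/2$, even for $\Delta=2$.

We derive two consequences, again for fixed $\Delta$. After pivoting, such an $m\times n$ matrix is totally unimodular apart from $(m+n)^{1-\Omega(1)}$ rows and columns. Moreover, any $2n$ of its rows contain a linearly dependent set of size $2^{O((\log\log n)^2)}$. The results are structural and do not give an algorithm for integer programming.

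## 1 Introduction

An integer matrix is *totally $\Delta$-modular* if each square submatrix has determinant at most $\Delta$ in absolute value. The case $\Delta=1$, that of totally unimodular (TU) matrices, is well understood. Seymour [24] showed how these matrices are assembled from graphs, and integer programs over them are solved by linear programming. For larger $\Delta$ no counterpart of Seymour's theorem is known. Integer programming is polynomial for $\Delta=2$ [2] and is conjectured to be so for every fixed $\Delta$, but this is open for all $\Delta\ge3$ [8].

Bock, Faenza, Moldenhauer and Ruiz-Vargas [4] proposed to read the largest sub-determinant as a measure of distance from total unimodularity. In their setting this can be taken literally. The edge–node incidence matrix $A_G$ of a graph $G$ has $\Delta=2^{\mathrm{ocp}(G)}$, where $\mathrm{ocp}(G)$ is the maximum number of vertex-disjoint odd cycles [14]. Let $\mathrm{oct}(G)$ be the least number of vertices meeting all odd cycles. The approximation schemes of [4] delete short odd cycles and then apply a theorem of Győri, Kostochka and Łuczak [15] to the rest. For bounded $\Delta$ this gives $\mathrm{oct}(G)=O(\sqrt{n\log n})$, so $A_G$ is TU apart from a few columns.

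For an arbitrary matrix $A$, we measure the distance by
$$\tau(A)=\min\{\operatorname{rank}(A-A') : A'\text{ is TU}\}.$$
This leads to the following question.

> Does a bound on the sub-determinants force every matrix, and not only an incidence matrix, to be close to a TU matrix?

**Our contribution.** The answer is yes.

**Theorem 1.** *Fix $\Delta$. Every totally $\Delta$-modular matrix $A$ with $n$ columns satisfies $\tau(A)=O(n^{1-1/\Delta^6})$.*

We know of no earlier bound of the form $o(n)$, even for $\Delta=2$. If pivots are allowed, the perturbation can be confined to a few rows and columns.

**Theorem 2.** *Fix $\Delta$. Every totally $\Delta$-modular $m\times n$ matrix can be pivoted to a matrix that becomes TU when $O\big((m+n)^{1-1/(6\Delta^6)}\big)$ rows and columns are removed.*

Thus the associated matroid has a regular minor on almost all of its elements. Systems that are TU apart from constantly many rows and columns were introduced in [1] as a test case for the conjecture above. By Theorem 2, every totally $\Delta$-modular system, written with slack variables, has this form with a sublinear number of exceptions.

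A polynomial number of exceptions is unavoidable, because $\tau$ generalizes the odd cycle transversal number.

**Theorem 3.** *If $G$ has maximum degree at most $d$, where $d\ge2$, then $\mathrm{oct}(G)/(4d)\le\tau(A_G)\le\mathrm{oct}(G)$. In particular, for infinitely many $n$ there are totally $2$-modular matrices with $n$ columns and $\tau=\Omega(\sqrt n)$.*

Since Theorem 1 applies to all submatrices, it can be iterated. This transfers the Moore bound from graphs to general matrices with little loss.

**Corollary 4.** *Fix $\Delta$. Any $2n$ rows of a totally $\Delta$-modular matrix with $n\ge4$ columns contain a linearly dependent set of size $2^{O((\log\log n)^2)}$.*

Graphs of large girth show that size $\Omega(\log n)$ can be necessary already for $\Delta=1$.

Our proof follows the plan of [4]. The role of odd cycles is played by *unbalanced circuits*: minimal linear dependencies whose coefficients do not all have the same absolute value. Contracting one halves $\Delta$, so a short one can be removed. The role of [15] is played by Theorem 12, which bounds $\tau$ when all small sub-determinants are $0$ or $\pm1$.

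For general matrices these two steps do not meet, since a small non-TU submatrix with dense rows may yield only a long circuit. To close the gap, we contract a smallest unbalanced circuit, however long, and use induction to make the matrix sparse outside it. A counting argument handles the columns of the circuit itself.

We prove existence only and do not settle the integer programming conjecture. The best exponent in Theorem 1 also remains open.

**Organization of the paper.** The rest of this section fixes notation and collects earlier results. Section 2 concerns regular matroids. Section 3 treats matrices whose small sub-determinants are $0$ or $\pm1$. Section 4 proves Theorem 1, and Section 5 derives the other results.

### 1.1 Notation

Logarithms are binary, $n\ge2$, and constants hidden in $O(\cdot)$ depend at most on $\Delta$. For matroid terminology see [21].

A *configuration* $M$ is a finite family of vectors over $\mathbb Q$ or $\mathbb F_2$, indexed by a set $E$. We write $\langle X\rangle$ for the span of $X\subseteq E$ and $r(X)$ for its rank. Contracting $X$ means working modulo $\langle X\rangle$.

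The *tableau* of $M$ at a basis $B$ has a column for each element of $B$ and a row for each other element, listing its coordinates. Accordingly, we call elements rows or columns. Pivots change the basis. Every matrix $A$ is a tableau of the configuration $M(A)$ formed by its rows and the unit vectors. Dropping a row deletes that element, and dropping a column contracts it. Given $B$, we write $M[J]$ for the minor obtained by dropping everything outside $J$.

The *guts* of $X$ is the space $\langle X\rangle\cap\langle E\setminus X\rangle$, and $\lambda(X)$ is its dimension. In a tableau $A$ with row set $R$,
$$\lambda(X)=\operatorname{rank}A[R\cap X,B\setminus X]+\operatorname{rank}A[R\setminus X,B\cap X],\tag{1}$$
and $|B\cap X|\le r(X)\le|B\cap X|+\lambda(X)$. We let $\kappa_M(I_1,I_2)$ be the minimum of $\lambda(X)$ over $I_1\subseteq X\subseteq E\setminus I_2$.

A rational configuration is *regular* if one, and hence every, tableau is TU. Reducing such a tableau modulo 2 gives a *regular* binary configuration with the same matroid.

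A rational configuration is *$\Delta$-modular* if it lies in a lattice $\Lambda$ such that every independent set $I$ generates a subgroup of index $\operatorname{ind}(I)\le\Delta$ in $\Lambda\cap\langle I\rangle$. This holds for $M(A)$ when $A$ is totally $\Delta$-modular. If $C$ is independent, then with respect to the quotient lattice
$$\operatorname{ind}_{M/C}(I)=\operatorname{ind}(C\cup I)/\operatorname{ind}(C).\tag{2}$$
So minors of $\Delta$-modular configurations are $\Delta$-modular. When the dependency on a circuit $Z$ is scaled to coprime integers, the coefficient of $e$ divides $\operatorname{ind}(Z-e)$. These coefficients are therefore at most $\Delta$ in absolute value, and non-zero tableau entries are quotients of them.

For a rational configuration, let $W(M)\subseteq\mathbb Q^E$ be the space of value vectors of linear functionals. As in [11], we compare two configurations on $E$ through their spaces $W$ and $W'$:
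$$\operatorname{dist}(M,M')=\dim(W+W')-\dim(W\cap W').$$
This is a metric on subspaces. Let $\delta(M)$ be the distance from $M$ to a nearest regular configuration.

**Lemma 5.** *Let $\operatorname{dist}(M,M')\le k$.*

*(a) Corresponding minors of $M$ and $M'$ have distance at most $k$, and the two ranks of any set differ by at most $k$.*

*(b) $\delta(M)\le\delta(M/C\setminus D)+2r(C\cup D)$ for disjoint sets $C,D$.*

*(c) If $S$ is a tableau of $M'$, then some minor of $M$, with at most $k$ elements removed, has a tableau that differs from the corresponding submatrix of $S$ by rank at most $k$.*

*(d) $\tau(A)/2\le\delta(M(A))\le2\tau(A)$ for every rational matrix $A$.*

**Proof.** (a) Contraction intersects the spaces with a coordinate subspace, and deletion projects them. Neither increases the codimension of their intersection in either space. Also, $r(X)$ is the dimension of the projection onto $X$.

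(b) Pad the minor with zero vectors. Its space and $W$ both contain $\{x\in W:x_{C\cup D}=0\}$ with codimension at most $r(C\cup D)$.

(c) Let $k_1,k_2$ be the codimensions of $W\cap W'$ in $W,W'$, and let $B$ be the basis of $S$. Then $M$ has a basis $(B\setminus D)\cup C$ with $|C|\le k_1$ and $|D|\le k_2$. The tableau of $M/C\setminus D$ parametrizes $\{x\in W:x_C=0\}$. It agrees with $S$ on those $x$ that also lie in $W'$ and vanish on $D$. These form a subspace of codimension at most $k$.

(d) Two tableaux on the same basis have distance twice the rank of their difference. For the lower bound, apply (c) with $S=A$ and with $M$ regular, and pad with zero rows and columns. ∎

### 1.2 Related work

Integer programs with bounded sub-determinants are solvable in polynomial time when each row has at most two non-zeros [9]. This includes the stable set problem studied in [4]. See [1, 17] for classes with constantly many additional rows and columns.

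General structural work has concentrated on the number of distinct vectors [12, 18, 22]. We use the fact that a $\Delta$-modular configuration of rank $n$ has $O(n^2)$ of them [18].

The closest statement to Theorem 1 is the one announced by Geelen, Gerards and Whittle [11] and later amended [13]. It describes sufficiently connected members of a proper minor-closed class over a prime field as bounded-rank perturbations of frame matroids or their duals. It requires high connectivity, and frame matroids need not be regular. We do not use it. Nelson and van Zwam [20] used it to exclude asymptotically good codes from such classes, which is related to Corollary 4.

We need Seymour's theorem in the following form.

**Theorem 6** (from [24]). *Let $N$ be a regular binary configuration spanning $V$. There are a regular set $N^+\subseteq V\setminus\{0\}$ containing the non-zero vectors of $N$, and a tree with a subspace $V_u$ at each node, such that:*

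*(a) $N^+$ is the union of the pieces $N_u=N^+\cap V_u$. Each $N_u$ spans $V_u$ and is graphic, cographic or $R_{10}$.*

*(b) For each tree edge $uv$, the spans of the pieces on its two sides meet exactly in $V_u\cap V_v$. This space has dimension at most 2, and its non-zero vectors lie in $N^+$.*

*(c) $\sum_u\dim V_u\le3\dim V$.*

This form results from keeping the elements along which the 1-, 2- and 3-sums are taken; see also [5]. Part (c) holds once every node whose space lies in that of a neighbor is merged into it. Keeping the elements is harmless by the standard *gluing property*: if the spans of two regular binary configurations meet in a space of dimension at most 2, and both configurations contain its non-zero vectors, then their union is regular.

We also use three classical theorems, all found in [21].

- (Camion) Two TU matrices with the same support differ only by signs of rows and columns.
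- (Whitney) Two 2-connected graphs with the same cycle matroid are related by twists along 2-vertex cuts.
- (Tutte) Some minor of $M$ on $I_1\cup I_2$ has $\lambda(I_1)=\kappa_M(I_1,I_2)$.

Finally, a connected multigraph with $O(n)$ edges and positive edge lengths has a spanning tree of average stretch $O(\log^3n)$ [6]. The stretch of an edge is the tree distance between its ends divided by its length.

## 2 Regular matroids

We show that a regular matroid has a sparse tableau once a set of small rank is removed. The main tool, needed again in Section 3, replaces the small sides of low-order separations by their guts. Configurations in this section are binary unless stated otherwise.

### 2.1 Torsos

**Lemma 7.** *Let $G\subseteq\langle X\rangle$ be a subspace of dimension at most 2 such that $X$ is a connected matroid modulo $G$.*

*(a) For each subspace $U\subseteq G$ there is an independent set $Z\subseteq X$ with $\langle Z\rangle\cap G=U$ and $\langle Z\rangle+G=\langle X\rangle$.*

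*(b) If $X\cup X'$ is regular and $\langle X\rangle\cap\langle X'\rangle\subseteq G$, then $G\cup X'$ is regular.*

**Proof.** Let $Z_0\subseteq X$ be a basis modulo $G$. Every other element of $X$ is a sum of elements of $Z_0$ and a unique *label* in $G$. The labels span $G$. In (b), $\langle Z_0\rangle$ meets $G+\langle X'\rangle$ trivially. If $\dim G\le1$, both claims follow by considering $Z_0$ and, if there is one, an element with non-zero label.

Let $\dim G=2$. The bipartite support graph of the tableau of $X$ modulo $G$ is connected. Take a shortest path $f_0,z_1,f_1,\dots,z_j,f_j$ between rows with distinct non-zero labels $p,p'$. It is induced, and its inner rows have label 0. Put
$$Z_1=(Z_0\setminus\{z_1,\dots,z_j\})\cup\{f_1,\dots,f_{j-1}\}.$$
Then $Z_1+z_1$ is a basis of $\langle Z_0\rangle$. Modulo $Z_1$, the elements $a=z_1$, $b=f_0$, $c=f_j$ equal $a$, $a+p$, $a+p'$. Adding one, two or three of them to $Z_1$ proves (a).

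For (b), contract $Z_1$ and keep only $a,b,c$ from $X$. They form a cocycle, which we replace by its pairwise sums. This is a possibly degenerate $Y$–$\Delta$ exchange, and it preserves regularity for the following reason.

In a TU representation, the cocycle lifts to a functional that vanishes on $X'$ and, after sign changes, equals 1 on $a,b,c$. Contracting $a$ identifies $X'\cup\{b,c\}$ with $X'\cup\{b-a,c-a\}$ in the kernel lattice, and likewise for $b$ and $c$. An independent set contains at most two of the three differences. So all independent subsets of $X'\cup\{a-b,b-c,c-a\}$ have index 1. Reduce modulo 2. ∎

**Lemma 8.** *Let $s\ge2$, and let $M$ be connected of rank at least $2^{22}s$. Suppose that $\lambda(X)\le2$ implies $\min\{r(X),r(E\setminus X)\}\le s$. Then $E$ has a partition into parts $X_h$ with guts $G_h$ such that the following hold, where $T$ is the set of non-zero vectors in $\bigcup_hG_h$.*

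*(a) $r(X_h)\le s$, $\dim G_h\in\{1,2\}$, and $X_h$ is connected modulo $G_h$.*

*(b) $r(T)\ge11$, and every partition of $T$ with $\lambda_T=k\le2$ has a side of rank $k$.*

*(c) For every partition $(T_1,T_2)$ of $T$ with $\lambda_T=k$, there is a partition $(E_1,E_2)$ of $E$ with $\lambda\le k$ and $r(E_i)\ge r(T_i)-k$.*

We call $T$ the *torso*.

**Proof.** The partition into singletons satisfies (a). Among partitions satisfying (a), minimize $r(T)$. By the definition of guts,
$$\langle E\rangle/\langle T\rangle=\bigoplus_h\langle X_h\rangle/G_h.\tag{3}$$

Consider a partition $(T_1,T_2)$ with $\lambda_T=k$. Each $G_h$ lies in $\langle T_1\rangle$ or $\langle T_2\rangle$; assign it to such a side. Let $E_i$ be the union of the parts assigned to side $i$, and let $P_i\subseteq\langle T_i\rangle$ be the sum of their guts. By (3), the guts of $E_1$ is $G=P_1\cap P_2$. Since $P_1+P_2=\langle T\rangle$, part (c) follows.

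Suppose that $k\le2$ and neither side spans $T$. Then neither $P_i$ equals $\langle T\rangle$. By symmetry let $r(E_1)\le s$. Replace the parts in $E_1$ by the components of $E_1$ modulo $G$. Such a component $X$ has guts $\langle X\rangle\cap G$, so (a) still holds. The new torso lies in $P_2$, contradicting minimality. Hence one side spans $T$, and the other has rank $k$.

Any union of parts with the same guts has $\lambda\le2$. Adding these parts one at a time shows that their union has rank at most $s$, because $r(E)>3s$. Thus $r(E)\le s\,4^{r(T)}$, and $r(T)\ge11$. ∎

Fix a basis of $T$. For $I\subseteq J\subseteq T$, say that $J$ *certifies* $I$ if every partition of $T[J]$ with $\lambda=k\le2$ has a side $L$ with $r_T(I\cap L)\le k$. By Lemma 8(b), $T$ certifies itself.

If $J$ certifies $I$ and $r_T(I)\ge11$, then the following holds for $k\le2$.

> (†) If all unions of the sets $L_1,\dots,L_j\subseteq J$ have $\lambda\le k$ in $T[J]$, and $r_T(I\cap L_i)\le k$ for each $i$, then $r_T(I\cap\bigcup_iL_i)\le k$.

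Indeed, add one set at a time. The new union meets $I$ in rank at most 4, so its complement meets $I$ in rank at least 7, and the certificate applies to the union.

**Lemma 9.** *If $J$ certifies $I$, $r_T(I)\ge11$ and $T[J]$ is regular, then $T[I]$ is graphic or cographic.*

**Proof.** Apply Theorem 6 to $T[J]$ and assign each element to a node whose space contains it. At each tree edge, exactly one side meets $I$ in $T$-rank at most 2. Direct the edge away from that side, and let $u$ be a sink.

Suppose $N_u$ is $R_{10}$. It has no triangle, so each branch at $u$ attaches in at most one non-zero vector. Group the branches and the elements assigned to $u$ according to the ten vectors of $N_u$, placing those with trivial attachment arbitrarily. By (†) with $k=1$, each group meets $I$ in rank at most 1. This contradicts $r_T(I)\ge11$.

So $N_u$ is graphic or cographic. Contract the columns in $J\setminus I$. Those in a single branch span a space that meets $V_u$ inside some $V_u\cap V_v$. Hence the image of $N_u$ is a contraction of $N_u$.

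The branches stay independent modulo this image, and each still meets its span only in vectors of the image. The elements of $I$ in a branch have rank at most 2. Adding them therefore adds parallel elements, or a binary matroid of rank at most 2 by a parallel connection or a direct sum. These operations preserve being graphic and being cographic, and $T[I]$ is a restriction of the result. ∎

### 2.2 Sparse tableaux

The next lemma is a version of the width–length inequality [19] in which width is measured by rank.

**Lemma 10.** *Let $e$ be neither a loop nor a coloop of a regular matroid $N$ of rank $r$. Then $e$ lies in a circuit with at most $\sqrt r$ other elements, or in a cocircuit of rank $O(\sqrt r)$.*

**Proof.** Put $\ell=\sqrt r$ and suppose there is no such circuit. Take a rational TU representation $(a_f)$ of $N^+$. The minimum of $\sum|y_f|$ subject to $a_e=\sum_{f\in N-e}y_fa_f$ is attained on a circuit, so it exceeds $\ell$. By duality there is a functional $x$ with $x_e=1$ and $|x_f|\le1/\ell$ on $N-e$.

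On each piece, round $x$ to a random functional $z$ with mean $x$ and $z_f\in\{\lfloor x_f\rfloor,\lceil x_f\rceil\}$. Total unimodularity makes this possible. On a graphic piece, $x$ is given by vertex potentials $\pi$ in a connected graph, and we specifically use $\lfloor\pi+\omega\rfloor$ with $\omega$ uniform in $[0,1)$.

On a shared element or triangle, the possible roundings are affinely independent. Their distribution is thus determined by the mean. We can therefore couple the roundings along the tree and obtain one functional $z$ on $N^+$.

Since $z_e=1$, the support of $z$ in $N$ contains a cocircuit through $e$. We bound the expected rank of this support in $N-e$, piece by piece. In a graphic piece, both ends of a support edge have $\pi+\omega$ within $1/\ell$ of an integer. The expected number of such vertices is $O(\dim V_u/\ell)$. Any other piece has at most $3\dim V_u$ vectors, and each vector of $N-e$ is in the support with probability at most $1/\ell$. By Theorem 6(c), the total is $O(r/\ell)$. ∎

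**Theorem 11.** *Let $N$ be regular of rank at most $n$, and let $0<\varepsilon<1$. Then some minor $N/C\setminus D$ with $r(C\cup D)\le\varepsilon n$ has a tableau with $O(\varepsilon^{-3}\log^5n)$ non-zeros per row.*

**Proof.** We remove sets successively and add up their ranks at the time of removal. Let $s$ be a large constant times $\varepsilon^{-2}\log^2n$.

*Splitting.* Suppose a component of rank $r$ has a partition $(X,X')$ with $\lambda\le2$ and $s<r(X)\le r(X')$. Extend a basis of $X$ by elements of $X'$ and contract these elements. This exhibits a non-zero vector $p$ in the guts such that $X+p$ is regular.

Apply Lemma 10 to $p$ in $X+p$. In the original component, contract the other elements of the circuit, or delete the other elements of the cocircuit. Either step lowers $\lambda$. At most two steps separate the sides, at cost $O(\sqrt{r(X)})=O(r(X)/\sqrt s)$.

The new sides have ranks $r_1\le r(X)\le2r/3$ and $r_2\le r(X')$, with $r_1+r_2\le r$. So the sum of $r\log r$ over all components falls by at least $(r-r_2)/2\ge(r(X)-2)/2$. All splits together therefore cost $O(n\log n/\sqrt s)\le\varepsilon n/2$.

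*Reduction to the torso.* In a component of rank less than $2^{22}s$, take any basis. Any other component, of rank $n'$ say, has a torso $T$. It is regular by Lemma 7(b), and so graphic or cographic by Lemma 9. Put $\iota_h=r(X_h)-\dim G_h$. By (3), $r(T)+\sum_h\iota_h=n'$.

Given a basis $B_T$ of $T$, assign each of its vectors to a part whose guts contains it. Let $U_h$ be the span of the vectors assigned to $h$. The sets given by Lemma 7(a) for the spaces $U_h$ together form a basis of the component.

Call a part *good* if each vector of its guts is a sum of at most $d'$ vectors of $B_T$. An element of a good part is then a sum of at most $s+sd'$ basis elements. We delete the non-basis elements of all other parts. It remains to choose $B_T$, with $d'=O(\varepsilon^{-1}\log^3n)$, so that the union of those parts has rank at most $\varepsilon n'/2$.

*Graphic torso.* Represent $T$ by a connected graph. Each $G_h$ is an edge or a triangle. Give every vertex weight 1, and add $\iota_h$ to one vertex of $G_h$.

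We grow balls as in [3]. Around a remaining vertex, choose the least $\rho\ge1$ such that the ball of radius $\rho+1$ in the remaining graph weighs at most $1+\varepsilon/4$ times the ball of radius $\rho-1$. Then $\rho=O(\varepsilon^{-1}\log n)$. Mark layers $\rho$ and $\rho+1$, remove the ball of radius $\rho$ as a cluster, and repeat. The marked weight is at most $\varepsilon n'/2$.

Let $B_T$ extend breadth-first trees of the clusters. A part whose guts lies in one cluster is good. For any other part, all vertices of its guts were marked by the first cluster meeting them. So the union of these parts has rank at most the marked weight.

*Cographic torso.* Let $T$ be the bond matroid of a connected graph, which has at most $3r(T)$ edges. Give each edge $p$ the length $w_p=1+\sum_{h:\,p\in G_h}3\iota_h$. Then $\sum_pw_p\le9n'$. The parts whose guts contains $p$ have joint rank at most $w_p$, since a part with $\iota_h=0$ is a single element.

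Apply [6] with $w_p$ copies of each edge $p$, and let $B_T$ be the complement of the resulting tree. A tree edge $p$ is the sum of the $c_p$ other edges in its fundamental cut. The quantity $\sum_pw_pc_p$ is the total tree distance between the ends of non-tree edges, so it is $O(n'\log^3n)$. For a suitable $d'$, the edges with $c_p>d'$ thus have total length at most $\varepsilon n'/2$. ∎

## 3 Matrices without small non-TU submatrices

This section provides our substitute for the theorem of Győri et al.

**Theorem 12.** *Let $A$ have at most $n$ columns, and let $g\ge1$. If all sub-determinants of order at most $g$ are $0$ or $\pm1$, then $\tau(A)=O(g^{-1/8}\,n\log^2n)$.*

Call a binary configuration *$K$-expanding*, for $K\ge1$, if $\min\{r(X),r(E\setminus X)\}\le K\lambda(X)$ for all $X$. We split $A$ into expanding blocks and show that each block is TU. The first step is that connectivity in such a block has small witnesses. These are the blocking sequences of [10].

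**Lemma 13.** *Let $M$ be $K$-expanding of rank at most $n$, with a fixed basis. For disjoint non-empty sets $I_1,I_2$, one can add $O(K\log n)$ elements to $I_1\cup I_2$ to obtain a set $J$ with $\kappa_{M[J]}(I_1,I_2)\ge\min\{3,\kappa_M(I_1,I_2)\}$.*

**Proof.** Suppose the current set $J$ has $k=\kappa_{M[J]}(I_1,I_2)$ below the target. It suffices to raise $k$ by adding $O(K\log n)$ elements.

For disjoint $X,X'$, write $\lambda(X,X')$ for $\lambda(X)$ in $M[X\cup X']$. Pivots within $J$ change no $M[J']$ with $J'\supseteq J$. So by Tutte's theorem we may assume that $\lambda(I_1,I_2)=k$.

For distinct $u\notin I_2$ and $v\notin I_1$, draw an arc $u\to v$ if $\lambda(I_1+u,I_2+v)>k$. If a matrix has larger rank than a given submatrix, then adding at most one row and one column already raises the rank. Hence, by (1), disjoint sets $X\supseteq I_1$ and $X'\supseteq I_2$ satisfy $\lambda(X,X')>k$ exactly when an arc leads from $X$ to $X'$. So there is a directed path from $I_1$ to $I_2$, and adding it to $J$ raises $k$.

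Let $p$ be the length of a shortest such path. Let $L_i$ be the set of elements at distance $i$ from $I_1$, and let $c_i$ count its columns. For $1\le i\le p-2$, every arc from $L_i$ to $L_{i+1}$ joins a row and a column. Otherwise one of its ends alone would raise a rank in (1), contradicting the distances.

Put $X_i=L_0\cup\dots\cup L_i$. Removing the columns of $L_i\cup L_{i+1}$ destroys all arcs leaving $X_i$. Thus
$$\lambda(X_i)\le k+c_i+c_{i+1}\le3(c_i+c_{i+1}).$$
By expansion, $c_i+c_{i+1}$ is at least a $1/(3K)$ fraction of the number of columns inside $X_i$, or of the number outside. It is also positive. Geometric growth from both ends gives $p=O(K\log n)$. ∎

**Lemma 14.** *Let $N$ be a connected binary configuration with basis $B$. Suppose every set $I$ of at most six elements lies in a set $J$ of size at most $\gamma$ such that each partition of $N[J]$ with $\lambda=k\le1$ has at most $k$ elements of $I$ on one side. If $N[J']$ is graphic whenever $|J'|\le4\gamma+1$, then $N$ is graphic.*

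**Proof.** We may assume $|B|\ge3$. A *realization* of $J$ is a tree with edge set $B\cap J$ in which the support of each row of $N[J]$ is a path. It exists exactly when $N[J]$ is graphic. Contracting edges gives realizations of subsets.

For distinct columns $a,b,c$, choose rows $a',b',c'$ that are non-zero in the respective columns. Let $J_{abc}$ be the set provided for these elements. We claim that all realizations of $J_{abc}$ agree on which of $a,b,c$, if any, lies between the other two.

The chosen elements lie in one block of the corresponding graph. By Whitney's theorem it suffices to consider one twist of that block, along vertices $u,v$. One side contains at most one chosen element. Contract the tree edges of that side other than $a,b,c$. If the side contains none of $a,b,c$, the twist no longer changes the tree. If it contains $a$, say, then the fundamental cycle of $a'$ puts $a$ on a tree path from $u$ to $v$ within that side. After the contraction $a$ joins $u$ and $v$, and again the twist changes nothing. This proves the claim.

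Betweenness is thus defined on all triples of $B$. For any three or four columns and any row, realize the union of that row and the relevant sets $J_{abc}$. Contraction gives a *local tree* on these columns that has the prescribed betweenness and in which the row is a path.

Fix $b_0\in B$. For other columns, write $b\prec a$ if $b$ lies between $b_0$ and $a$, and $a\sim b$ if $b_0$ does not lie between them. The local trees show that $\prec$ is a partial order in which the predecessors of each element form a chain. They also show that $\sim$ is an equivalence relation with at most two classes, and that comparable elements are equivalent.

Hang the two resulting forests on the ends of $b_0$. A tree containing $b_0$ is determined by $\prec$ and $\sim$, so this tree contracts to each local tree containing $b_0$.

If the support of some row were not a path, then three support edges would share a vertex, or an edge outside the support would lie between two support edges. Either failure would persist in a local tree. ∎

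**Lemma 15.** *There is an absolute constant $C_0$ with the following property. Let $A$ have at most $n$ columns, and let all its sub-determinants of order at most $g=C_0K^8\log^7n$ be $0$ or $\pm1$. If $M=M(A\bmod2)$ is $K$-expanding, then $A$ is TU.*

**Proof.** Drop the zero rows, so that $M$ is connected. We may assume that $A$ has more than $g$ columns. Then Lemma 8 applies with $s=2K$, and by its part (c) the torso $T$ is $(K+1)$-expanding.

Let $B$ be the set of columns and put $U_h=\langle B\cap X_h\rangle\cap G_h$. By (3), $\langle T\rangle=\bigoplus_hU_h$. Let $B_T$ be a union of bases of the spaces $U_h$.

*Step 1. Let $J\subseteq T$ with $2K(|J|+1)\le g$, and let $Q=\langle B_T\setminus J\rangle$. Then $T[J]$ is regular. If $J\supseteq G_h\setminus\{0\}$, then $X_h\cup(J\setminus G_h)$ is also regular modulo $Q$.*

For each vector of $J$, choose a part whose guts contains it. For a vector of $B_T$, choose the part it came from. For the second claim, choose $X_h$ as well.

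The chosen parts contain at most $g$ columns, so their union is regular modulo the span $Q_0$ of the other columns. Using Lemma 7(b) in this quotient, replace the chosen parts by their guts one at a time, sparing $X_h$ for the second claim.

By (3), $Q_0$ meets the span of $T$ and the chosen parts in the sum of the spaces $U_i$ of the unchosen parts. This sum lies in $Q$. Contracting the remaining vectors of $B_T\setminus J$ and deleting the surplus proves both claims.

*Step 2. For some $\beta=O(K\log n)$, every $I\subseteq T$ is certified by a set of size at most $\beta|I|^6$.*

By Lemma 8(b), disjoint independent sets $I_1,I_2\subseteq I$ of the same size $j\le3$ have $\kappa_T(I_1,I_2)\ge j$. Take the union of $I$ and the sets from Lemma 13 over all such pairs.

All certificates used below have size $O(\beta^7)$. For large $C_0$, Step 1 applies to them.

*Step 3. $T$ is graphic or cographic.*

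Put $\gamma=6^6\beta$. Among the minors $T[I]$ with $|I|\le4\gamma+1$, either all are graphic or all are cographic. Otherwise, certify the union of two counterexamples and eleven independent vectors, and Lemma 9 gives a contradiction.

Since $T$ has no loops or parallel elements, Step 2 supplies the first hypothesis of Lemma 14. That hypothesis is self-dual. Apply the lemma to $T$ or to its dual.

*Step 4. $M$ is regular.*

By gluing, it suffices to show that each $X_h\cup G_h$ is regular. Let $I$ consist of $G_h\setminus\{0\}$ and eleven independent vectors of $T$, and let $J$ certify $I$. Work modulo $Q$, and let $\bar G$ be the image of $G_h$.

Any union $L$ of components of $J\setminus G_h$ modulo $\bar G$ has guts $\langle L\rangle\cap\bar G$ in $T[J]$. By (†), some component $L$ has $r_T(I\cap L)>2$. The certificate then gives
$$\dim(\langle L\rangle\cap\bar G)\ge r_T(I\setminus L)\ge\dim G_h.$$
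So $\bar G\subseteq\langle L\rangle$, and $Q$ meets $G_h$, and hence $\langle X_h\rangle$, trivially. By Step 1, $X_h\cup L$ is regular modulo $Q$. Lemma 7(b) lets us replace $L$ by $\bar G$.

*Step 5. $A$ is TU.*

By Step 4, some TU matrix $A'$ has the same support as $A$. The support graph has diameter $O(K\log n)$, by Lemma 13 for singletons. Change signs of rows and columns so that $A'$ agrees with $A$ on a breadth-first tree.

Any other non-zero entry, together with its two paths to the root, lies in a submatrix of order $O(K\log n)$. There both matrices are TU and agree on a spanning tree. By Camion's theorem they agree on the entry. Thus $A=A'$. ∎

**Proof of Theorem 12.** Define $K$ by $g=C_0K^8\log^7n$. If $K<9\log n$, the claim follows from $\tau(A)\le n$. Otherwise we show by induction that every submatrix with $n'$ columns satisfies
$$\tau\le\frac{2n'\log n'}{K-1}\le\frac{n'}4.$$

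If the submatrix is $K$-expanding modulo 2, use Lemma 15. If not, take a violating partition, with binary connectivity $\lambda$. Its sides have $n_1,n_2>(K-1)\lambda$ columns.

Consider a non-singular $j\times j$ submatrix of an off-diagonal block. By induction, it differs from a TU matrix by an integer matrix of rank at most $j/4$. The TU matrix has rank at least $3j/4$ over every field. So the submatrix has binary rank at least $j/2$.

The two off-diagonal blocks therefore have total rational rank at most $2\lambda$. Set them to zero and apply induction to the diagonal blocks. The bound follows from $n_1\log n_1+n_2\log n_2+\min\{n_1,n_2\}\le n'\log n'$. ∎

## 4 Bounded sub-determinants

Configurations are now rational. A circuit is *unbalanced* if two coefficients of its dependency have different absolute values. We fix a smallest one and show that the configuration is close to regular unless a smaller one exists.

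### 4.1 Smallest unbalanced circuits

**Lemma 16.**

*(a) If $Z$ is an unbalanced circuit of a $\Delta$-modular configuration $M$, then $M/Z$ is $\lfloor\Delta/2\rfloor$-modular.*

*(b) If a tableau has a sub-determinant of order at most $g$ other than $0,\pm1$, then some unbalanced circuit contains at most $g$ rows.*

*(c) If $C$ is independent, every unbalanced circuit of $M/C\setminus D$ extends by elements of $C$ to an unbalanced circuit of $M$.*

**Proof.** (a) Some $e\in Z$ has $\operatorname{ind}(Z-e)\ge2$. Apply (2).

(b) Take a smallest such submatrix, and exchange its rows into the basis for its columns. By Cramer's rule, the fundamental circuit of one of these columns has the determinant as its coefficient on that column. Its coefficients on the rows are cofactors, which lie in $\{0,\pm1\}$ and are not all zero.

(c) The dependency lifts to $M$ and keeps its coefficients. ∎

A vertex outside a shortest odd cycle has at most three neighbors on it. The following lemma is the analogue for matrices.

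**Lemma 17.** *Let $Z$ be a smallest unbalanced circuit of a $\Delta$-modular configuration $M$ of rank at most $n$. If no element of $D$ lies in $\langle Z\rangle$, then $r(D)=O(r_{M/Z}(D)\log^2n)$.*

**Proof.** We use the following observation twice. Consider linear equations in at most $n$ unknowns, each with a non-zero left side, whose coefficients and right sides take $O(1)$ values. Then some point satisfies an $\Omega(1/\log n)$ fraction of them.

To see this, choose $i$ uniformly from $\{1,\dots,\lceil\log n\rceil+1\}$ and activate each unknown with probability $2^{-i}$. Set inactive unknowns to zero. Give each active one a random value among the $O(1)$ quotients of a right side by a non-zero coefficient. A given equation involves exactly one active unknown with probability $\Omega(1/\log n)$, and it then holds with constant probability.

We may assume that $D$ is independent. Put $\rho=r_{M/Z}(D)$. Choose $e,y_0\in Z$ whose coefficients differ in absolute value, and let $Y=Z-e$. Extend $Y$ to a basis of $Z\cup D$.

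Consider functionals $x$ that equal 1 on $y_0$ and 0 on $Y-y_0$, with unknown values on the added basis elements. By the observation, one of them vanishes on a set $D_0\subseteq D$ of size $\Omega(|D|/\log n)$. Since $|x(e)|\notin\{0,1\}$, applying $x$ to a dependency shows that *every circuit through $e$ in $Z\cup D_0$ is unbalanced*.

Take the tableau of $Z\cup D_0$ at a basis $Y\cup F$ with $F\subseteq D_0$, so $|F|\le\rho$. The row $e$ is non-zero throughout $Y$ and zero on $F$. Let $Y'$ be the union of the supports in $Y$ of the rows in $D_0\setminus F$. Then $|D_0|\le|Y'|+\rho$.

Choose a minimal family $a_1,\dots,a_j$ of these rows whose supports cover $Y'$. Each $a_i$ has a column $y_i\in Y'$ in which it alone is non-zero. For any $I\subseteq\{1,\dots,j\}$, we may exchange $y_i$ for $a_i$ simultaneously for all $i\in I$. The entry of $e$ in a column $f\in F$ becomes
$$-\sum_{i\in I}e(y_i)\,a_i(f)/a_i(y_i).$$
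This is at most $\Delta$ in absolute value, and each non-zero term is at least $\Delta^{-3}$ in absolute value. Hence at most $2\Delta^4$ of the $a_i$ are non-zero at $f$. Every $a_i$ is non-zero somewhere on $F$, so $j\le2\Delta^4\rho$.

By the observation, some combination of the $a_i$ agrees with $e$ on $\Omega(|Y'|/\log n)$ columns of $Y'$. This gives a circuit through $e$ of size at most $|Z|+j+\rho-\Omega(|Y'|/\log n)$. It is unbalanced, so $|Y'|=O(\rho\log n)$. The lemma follows. ∎

### 4.2 Sparse matrices with a low-rank perturbation

Call a matrix *$d$-sparse* if each row has at most $d$ non-zeros.

**Lemma 18.** *Let $A$ be a tableau of $M$ with at most $n$ columns, partitioned into $Y$ and $F$, and let $d,g,k\ge1$. Suppose that on $F$ we have $A=S_0+P$, where $S_0$ is $d$-sparse and $\operatorname{rank}P\le k$. Then*
$$\delta(M)=O(kgd+g^{-1/8}n\log^2n),$$
*or some unbalanced circuit contains at most $k+g$ rows and at most $3kgd$ columns of $F$.*

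**Proof.** Choose at most $k$ rows whose $P$-parts span the row space of $P$. Drop the at most $kd$ columns in which their $S_0$-parts are non-zero.

While the row space of $P$ on the remaining columns has a non-zero vector with at most $gd$ non-zeros, drop the support of that vector. This happens at most $k$ times. Let $F'$ be what remains of $F$. Some subset $R$ of the chosen rows of $A$ restricts on $F'$ to a basis of the row space of $P$ there.

From each other row, subtract the combination of $R$ that cancels its $P$-part on $F'$. This gives a matrix $S$ on the columns $Y\cup F'$ that agrees with $S_0$ on $F'$. We have $\tau(A)\le\tau(S)+O(kgd)$. If all sub-determinants of $S$ of order at most $g$ are $0$ or $\pm1$, then Theorem 12 gives the first outcome.

Otherwise $M(S)$ has an unbalanced circuit $Z'$ with at most $g$ rows. Their supports in $F'$ form a set $F''$ of size at most $gd$, which contains $Z'\cap F'$. Let $C=R\cup(F\setminus F')$, an independent set of $M$.

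A dependency on $Z'$ in $M/C$ says that the corresponding combination in $M(S)$ equals a combination of the rows $R$. On $F'$, the latter is supported in $F''$. By the choice of $F'$ it vanishes there, so its coefficients are all zero. Thus $Z'$ has the same dependencies in $M/C$ as in $M(S)$. Lemma 16(c) gives the second outcome. ∎

The columns $Y$ are handled by the next dichotomy. A *column basis* of $t$ rows is a set of $t$ columns on which they are independent.

**Lemma 19.** *Let $q,t\ge1$ be integers. Every matrix satisfies one of the following.*

*(i) After at most $qt$ columns are dropped, it is the sum of a $q$-sparse matrix and a matrix of rank at most $t$.*

*(ii) Some $t$ rows have at least $q^t$ column bases.*

**Proof.** Greedily build a set $R$ of rows with disjoint column bases $D_1,\dots,D_q$, whose union we call $D$. For a row $a$, let $a_i$ be $a$ minus the combination of $R$ that agrees with $a$ on $D_i$. If every $a_i$ has at least $q$ non-zeros outside $D$, choose distinct such columns, one for each $i$. They extend the sets $D_i$ to disjoint column bases of $R+a$.

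If the process stops with $|R|<t$, then (i) holds after dropping $D$. Otherwise stop at $|R|=t$. Any $j<t$ independent columns can be extended by at least $t-j$ different columns of each $D_i$. So there are at least $q^t\,t!$ ordered column bases. ∎

### 4.3 The induction on $\Delta$

By Lemma 5(d), the following statement implies Theorem 1.

**Theorem 20.** *For fixed $\Delta$, every $\Delta$-modular configuration $M$ of rank at most $n$ satisfies $\delta(M)=O(n^{1-1/\Delta^6})$.*

**Proof.** If there is no unbalanced circuit, then $M$ is regular by Lemma 16(b). This includes the case $\Delta=1$. So let $\Delta\ge2$, let $Z$ be a smallest unbalanced circuit, and assume $n$ is large.

Put $\theta=n^{-1/\Delta^6}$. We must show that $\delta(M)=O(\theta n)$. By induction, there is an integer $k\ge1$ with $k=O(\theta^{64}n)$ that bounds $\delta$ for all $\lfloor\Delta/2\rfloor$-modular configurations of rank at most $n$. Set
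$$g=\lceil\theta^{-8}\log^{16}n\rceil,\qquad\varepsilon=\theta/g,\qquad t=\lceil(k+g)\log n\rceil.$$
Let $d$ be the bound of Theorem 11 for $\varepsilon$ and rank $2n$. Up to powers of $\log n$, we have $\varepsilon=\theta^9$, $d=O(\theta^{-27})$ and $t=O(kg)=O(\theta^{56}n)$. Hence
$$td+kgd\le\varepsilon n.\tag{4}$$

*Making the tableau sparse outside $Z$.* Let $M_0$ be $M/Z$ without its loops. By Lemma 16(a), it is within distance $k$ of a regular configuration, which has rank at most $2n$. Apply Theorem 11 to that configuration, and then Lemma 5(a) and (c).

We obtain sets $C,D$ with $r_{M_0}(C\cup D)\le2\varepsilon n+2k\le4\varepsilon n$. The minor $M_0/C\setminus D$ has a basis $F$ with tableau $S_0+P$, where $S_0$ is $d$-sparse and $\operatorname{rank}P\le k$. By moving elements from $C$ to $D$, we may assume that $C$ is independent in $M_0$.

Let $M_1=M/C\setminus D$. By Lemmas 17 and 5(b),
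$$\delta(M)\le\delta(M_1)+O(\varepsilon n\log^2n)=\delta(M_1)+O(\theta n).$$
Let $Y$ be $Z$ minus one element. Then $Y\cup F$ is a basis of $M_1$. The tableau $A$ at this basis equals $S_0+P$ on $F$, once zero rows are added for the other elements in $\langle Z\rangle$.

*A counting bound.* Fix a set $R$ of $t$ rows. Consider the circuits $Z'$ of $M_1$ that contain at most $k+g$ rows outside $R$. The set $Y\setminus Z'$ is determined by the row vectors in $Z'$ and their coprime integer coefficients. There are $O(n^2)$ distinct vectors, and each coefficient has at most $2\Delta+1$ values. So the number of possible sets $Y\setminus Z'$ is at most
$$(2\Delta+1)^t\,\big(O(n^2)\big)^{k+g}\le C_1^t,\tag{5}$$
where $C_1$ depends only on $\Delta$.

Put $q=\lceil30C_1\varepsilon n/t\rceil$, so that $qt=O(\varepsilon n)$. Apply Lemma 19 to the columns $Y$ of $A$.

*Case (i).* After at most $qt$ columns are contracted, the whole tableau is the sum of a $(d+q)$-sparse matrix and a matrix of rank at most $2t$. Apply Lemma 18 with these parameters and with all columns in the role of $F$. Note that $tg(d+q)=O(g\varepsilon n)=O(\theta n)$.

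The first outcome gives $\delta(M_1)=O(\theta n)$. The second gives, by Lemma 16(c), an unbalanced circuit of $M$ of size $O(\theta n)$. In that event $\delta(M)\le k+2|Z|=O(\theta n)$.

*Case (ii).* A set $R$ of $t$ rows has at least $q^t$ column bases in $Y$. Let $F_0\subseteq F$ consist of the at most $td$ columns in which their $S_0$-parts are non-zero. For each column basis $H\subseteq Y$, consider
$$M_H=M_1/(F_0\cup R)\setminus H.$$
It has the basis $(Y\setminus H)\cup(F\setminus F_0)$, and its tableau arises by subtracting combinations of $R$ from the other rows. On $F\setminus F_0$, the rows $R$ lie in the row space of $P$. So on these columns the new tableau is still $d$-sparse up to rank $k$.

Apply Lemma 18 to $M_H$. If the first outcome holds for some $H$, then $\delta(M_1)=O(\theta n)$ by (4), and we are done.

Suppose the second outcome holds for every $H$. The circuit lifts to an unbalanced circuit $Z'$ of $M_1$ that avoids $H$ and has at most $k+g$ rows outside $R$. It lifts further to an unbalanced circuit of $M$ whose number of elements outside $Y$ is at most
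$$|C|+td+t+(k+g)+3kgd\le10\varepsilon n.$$
That circuit is no smaller than $Z$. Therefore
$$H\subseteq Y\setminus Z'\qquad\text{and}\qquad|Y\setminus Z'|\le10\varepsilon n.$$
By (5), the number of such sets $H$ is at most
$$C_1^t\binom{\lfloor10\varepsilon n\rfloor}{t}<\Big(\frac{30C_1\varepsilon n}{t}\Big)^t\le q^t.$$
This contradicts the choice of $R$. ∎

## 5 Consequences

### 5.1 Regular minors

A low-rank perturbation of a sparse matrix can be removed by taking a minor.

**Lemma 21.** *Let $S$ have at most $d\ge1$ non-zeros in each row and each column, and let $\operatorname{rank}(A-S)\le k$. Then some minor of $M(A)$, with at most $4kd$ elements removed, has the corresponding submatrix of $S$ as a tableau.*

**Proof.** Choose at most $k$ rows spanning the row space of $A-S$, and drop the columns in which their $S$-parts are non-zero. A subset $R$ of these rows of $A$ is now a basis of the row space of $A-S$. Let $H$ be a column basis of $R$. Drop the at most $kd$ rows whose $S$-parts are non-zero on $H$.

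Contract $R$ and delete $H$. Modulo $\langle R\rangle$, each remaining row equals its $S$-part, which vanishes on $H$. ∎

**Proof of Theorem 2.** Put $\mu=m+n$, $c=\Delta^{-6}$ and $\varepsilon=\mu^{-c/6}$. By Theorem 20, $M(A)$ is within distance $k=O(\mu^{1-c})$ of a regular configuration $N$.

Replace every element of $N$ by a series pair and apply Theorem 11. A set meeting $j$ pairs has rank at least $j$, so the removed elements meet $O(\varepsilon\mu)$ pairs. Drop these pairs entirely. Every other pair contains a column; drop one from each. This leaves a minor of $N$ with a $d$-sparse tableau, where $d=O(\varepsilon^{-3}\log^5\mu)$. Also drop the at most $\varepsilon\mu$ columns with more than $d/\varepsilon$ non-zeros.

By Lemma 5(a), Lemma 5(c) and Lemma 21, $M(A)$ has a regular minor with $O(\varepsilon\mu+kd/\varepsilon)=O(\varepsilon\mu)$ elements removed. Every minor has a tableau that is a submatrix of a tableau of $M(A)$. ∎

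### 5.2 Lower bound

**Proof of Theorem 3.** Replacing the columns of an odd cycle transversal by zeros makes $A_G$ TU. Conversely, let $A'$ be TU with $\operatorname{rank}(A'-A_G)=k$. By Lemma 21 with $S=A_G$, removing at most $4kd$ rows and columns makes $A_G$ TU. The removed vertices, together with one end of each removed edge, meet all odd cycles.

Escher walls [23] have bounded degree, $\mathrm{ocp}=1$ and $\mathrm{oct}=\Omega(\sqrt n)$. This gives the second statement. ∎

### 5.3 Short dependencies

We first record a Moore bound for regular matroids. Kashyap [16] used Seymour's theorem in a similar way to bound the distance of codes.

**Lemma 22.** *A regular matroid on $\mu\ge2$ elements with no circuit of size at most $\ell$, where $\ell\ge1$, has nullity $O(\mu\log\mu/\ell)$.*

**Proof.** Assign the elements to nodes in Theorem 6 and root the tree. While more than $\ell$ elements remain, take a lowest node $u$ whose subtree holds more than $\ell$ of them. Call this set $X$.

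The elements in the subtree of each child are independent. Replace them by a basis of the intersection of their span with $V_u$, and give each new vector the number of replaced elements as its length. Elements assigned to $u$ get length 1. The resulting family of vectors of $N_u$ has the same nullity as $X$. Its total length is at most $2|X|$, and each circuit has length more than $\ell$.

This nullity is $O(|X|\log\mu/\ell)$. In the graphic case, subdivide edges and use the girth bound of [7]. In the cographic case, the nullity is less than the number of vertices, and each non-empty vertex cut has length more than $\ell$. For $R_{10}$, all but ten vectors have length more than $\ell/2$.

Deleting $X$ lowers the total nullity by at most the nullity of $X$ plus 2. Repeat. ∎

**Proof of Corollary 4.** Put $c=\Delta^{-6}$. Consider a set of $\mu\le2n$ rows with nullity $\nu$. By Theorem 20, it is within distance $k=\lceil C\mu^{1-c}\rceil$ of a regular configuration, for a constant $C$.

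Suppose $\nu\ge4k$. In the regular configuration, find a smallest circuit and delete one of its elements, $2k$ times in succession. The nullity stays at least $\nu/4$, so by Lemma 22 each circuit has size $O((\mu/\nu)\log n)$. Their union has nullity at least $2k$ there, and hence at least $k$ in the original rows.

We pass to this union. The ratio of size to nullity grows by a factor of at most $L=O(\log n)$. Starting from $\mu_0=2n$ and ratio at most 2, the sizes satisfy
$$\mu_{i+1}=O(L^{i+1}\mu_i^{1-c}).$$
If the process stops at step $i$ because $\nu<4k$, then $\mu_i^c=O(L^i)$. If it runs for $i=\lceil c^{-1}\log\log n\rceil$ steps, the recurrence gives $\log\mu_i=O(i\log L)$. Either way we reach a dependent set of size $2^{O((\log\log n)^2)}$. ∎
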